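# EMBEDDING SUBSPACES OF $L_1$ INTO $l_1^N$, ONE COORDINATE AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short deterministic proof that, for $0<\varepsilon<1$, every $n$-dimensional subspace $X$ of real $L_1$ is within Banach–Mazur distance $1+\varepsilon$ of a subspace of $l_1^N$ as soon as $N\ge 225\,\varepsilon^{-2}n$. This contains Talagrand's bound $CK(X)^2\varepsilon^{-2}n$. The order $\varepsilon^{-2}n$ is due to Reis and Rothvoss. We combine their use of volume with the selection scheme of Batson, Spielman and Srivastava, and need no tool deeper than Fubini's theorem.

## 1. INTRODUCTION

This note deals with a classical question.

$(*)$ How many coordinates are needed to reproduce, up to a factor $1+\varepsilon$, the norm of an $n$-dimensional subspace $X$ of $L_1=L_1(0,1)$?

Let $N(X,\varepsilon)$ be the least $N$ for which $l_1^N$ has a subspace $Y$ at Banach–Mazur distance $d(X,Y)\le1+\varepsilon$. Scalars are real unless stated otherwise, and $C$ stands for absolute constants. For small $\varepsilon$, Schechtman [9] bounded $N(X,\varepsilon)$ by $C\varepsilon^{-2}\log(1/\varepsilon)n^2$, and Bourgain, Lindenstrauss and Milman [4] bounded it by $C\varepsilon^{-2}\log(n/\varepsilon)(\log n)^2n$. Talagrand [11] then obtained, for $\varepsilon$ below an absolute constant,

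$$N(X,\varepsilon)\le CK(X)^2\varepsilon^{-2}n. \tag{1}$$

Here the $K$-convexity constant $K(X)$ is the norm of the Rademacher projection on $L_2(X)$. Recently Reis and Rothvoss [7] removed this factor:

$$N(X,\varepsilon)\le C\varepsilon^{-2}n. \tag{2}$$

Basu, Brakensiek, Chen, Putterman, Reis and Zhang [2] extended their work to sums of arbitrary seminorms. Our purpose is to give an elementary proof of (2), and hence of (1).

**Theorem.** *Let $X$ be an $n$-dimensional subspace of real $L_1$, and let $0<\varepsilon<1$. For every integer $N\ge225\,\varepsilon^{-2}n$, some subspace $Y$ of $l_1^N$ satisfies $d(X,Y)\le1+\varepsilon$.*

A nonzero projection has norm at least one, so $K(X)\ge1$. Thus (1) follows for all $X$ and all $0<\varepsilon<1$, with $C=226$.

The proof in [11] relies on the comparison theorem for Rademacher processes, Lewis's change of density, a splitting of atoms, and the Gaussian form of $K$-convexity. Cohen and Peng [5] gave a more elementary argument, still based on Lewis's density, but it has $\log n$ in place of $K(X)^2$. The proof in [7] starts from a convexity property of the volume of Minkowski differences. It then uses hypercontractivity, a lower bound on the volume of the symmetric part of a convex set of weights, and a partial colouring theorem. Both [11] and [7] repeatedly discard a proportion of the coordinates and add up the errors.

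Of these ingredients we keep only the starting point of [7]. The idea of certifying an inequality between norms by a positive volume comes from that paper, and the chord computation behind (4) below is, for $t\le0$, that of [7, Lemma 15]. We insert it into the scheme of Batson, Spielman and Srivastava [3] for quadratic forms, where terms are added one by one and an averaging argument finds a term acceptable to both an upper and a lower barrier. Related forms of that scheme are in [1], where the barriers are positioned by an optimization, and in [8], which treats cones with suitable self-concordant barriers. Our contribution is the potential (6), which makes the scheme work in $L_1$ and makes the other tools unnecessary. Sections 2 and 3 contain the whole proof and use none of the results just quoted.

## 2. THE SELECTION PROCEDURE

We approximate a sum of $M$ absolute values by choosing $N$ of its terms in succession, with weights. Each choice is dictated by two volumes, one guarding the lower estimate and the other the upper estimate.

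Fix nonzero vectors $a_1,\dots,a_M$ that span $\mathbb R^n$, and put

$$h_i(x)=|\langle a_i,x\rangle|,\qquad h=\sum_{i\le M}h_i.$$

Let $F$ be the linear span of the functions $h_i$. Its elements are even, but need not be convex or nonnegative. To $f\in F$ we attach its Wulff shape and the normalized volume of that shape:

$$B(f)=\{y\in\mathbb R^n:\ \langle x,y\rangle\le f(x)\text{ for all }x\in\mathbb R^n\},\qquad V(f)=\frac{\operatorname{vol}_nB(f)}{\operatorname{vol}_nB(h)}.$$

The set $B(f)$ is compact and convex, possibly empty, and increases with $f$. The denominator is positive because $B(h)$ contains all the $\pm a_i$. We have

$$V(sh)=s^n\quad(s\ge0),\qquad\qquad V(f)>0\ \Longrightarrow\ f\ge0. \tag{3}$$

The implication holds because $f$ is even, so that any $y\in B(f)$ gives $f(x)\ge|\langle x,y\rangle|$.

We first examine the effect of adding a multiple of $h_i$ to $f$. Let $P_i$ be the orthogonal projection onto $a_i^\perp$, and set

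$$D_i(f)=2\|a_i\|_2\,\frac{\operatorname{vol}_{n-1}P_iB(f)}{\operatorname{vol}_nB(h)},$$

where $\operatorname{vol}_0$ is counting measure. This quantity increases with $f$ and is positive when $V(f)>0$.

If $t\ge0$, then $B(f+th_i)$ contains $B(f)+[-ta_i,ta_i]$. If $t<0$, then $B(f+th_i)$ consists of those $y$ for which both $y+ta_i$ and $y-ta_i$ lie in $B(f)$. In either case, a line parallel to $a_i$ that meets $B(f)$ in a chord of length $\ell$ meets $B(f+th_i)$ in a set of length at least $\ell+2t\|a_i\|_2$. Integrating over $P_iB(f)$, we obtain

$$V(f+th_i)\ge V(f)+tD_i(f)\qquad(f\in F,\ t\in\mathbb R). \tag{4}$$

Next, pass from $f$ to $f+th$ by adding $th_1,\dots,th_M$ in turn. Each intermediate function $g$ satisfies $g\ge f$ if $t\ge0$, and $g\le f$ if $t\le0$. For both signs, therefore, $tD_i(g)\ge tD_i(f)$, and (4) gives

$$V(f+th)\ge V(f)+t\sum_{i\le M}D_i(f)\qquad(f\in F,\ t\in\mathbb R). \tag{5}$$

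Our potential is

$$\Phi(f)=\max_{s\in\mathbb R}\ e^{-s}\,V(f+sh). \tag{6}$$

The maximum exists and is positive. Indeed, $|f|\le ch$ for some $c$, so $V(f+sh)$ lies between $(s-c)_+^n$ and $(s+c)_+^n$. Hence the function being maximized is somewhere positive and tends to $0$ at $\pm\infty$. It is also upper semicontinuous, since the compact sets $B(f+sh)$ increase with $s$ and $B(f+sh)=\bigcap_{s'>s}B(f+s'h)$. A change of variable in (6) shows that

$$\Phi(f+th)=e^t\,\Phi(f)\qquad(t\in\mathbb R). \tag{7}$$

Given $f$, fix a maximizer $s$ in (6) and define the positive numbers

$$p_i(f)=\frac{D_i(f+sh)}{V(f+sh)}.$$

By (5) and the maximality of $s$,

$$1+t\sum_{i\le M}p_i(f)\le\frac{V(f+sh+th)}{V(f+sh)}\le e^t\qquad(t\in\mathbb R).$$

Letting $t$ tend to $0$ from each side, we find that

$$\sum_{i\le M}p_i(f)=1. \tag{8}$$

Moreover $\Phi(f+th_i)\ge e^{-s}V(f+sh+th_i)$, so (4) yields

$$\Phi(f+th_i)\ge\bigl(1+tp_i(f)\bigr)\Phi(f)\qquad(t\in\mathbb R). \tag{9}$$

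We can now describe the selection. Let $0<\delta<1$. By (8), applied to $f$ and to $-f$, there is an index $i$ with $p_i(-f)\le p_i(f)$. Put

$$f'=f+\frac{\delta}{p_i(f)}\,h_i.$$

Then (9), applied to $f$ and to $-f$, shows that

$$\Phi(f')\ge(1+\delta)\Phi(f),\qquad \Phi(-f')\ge(1-\delta)\Phi(-f).$$

Starting from $f=0$ and making $N$ such steps proves our first proposition.

**Proposition 1.** *For $0<\delta<1$ and every integer $N\ge1$, there is a combination $f$ of at most $N$ of the functions $h_i$, with positive coefficients, such that*

$$\Phi(f)\ge(1+\delta)^N\Phi(0),\qquad\Phi(-f)\ge(1-\delta)^N\Phi(0).$$

## 3. PROOF OF THE THEOREM

It remains to convert lower bounds on the two potentials into a pointwise estimate.

**Proposition 2.** *Let $g\in F$ and $b\ge0$. If both $\Phi(g)$ and $\Phi(-g)$ are at least $e^{-b}\Phi(0)$, then*

$$|g|\le2(b+n\log4)\,h.$$

*Proof.* Take a maximizer in (6) for $g$ and one for $-g$, and let $s$ be the larger of the two. By symmetry we may suppose that it is the one for $g$. Both $V(g+sh)$ and $V(-g+sh)$ are positive, so (3) gives $|g|\le sh$. In particular $s\ge0$ and $g+sh\le2sh$. Therefore

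$$e^{-b}\Phi(0)\le e^{-s}V(g+sh)\le e^{-s}(2s)^n=4^ne^{-s/2}\cdot e^{-s/2}(s/2)^n\le4^ne^{-s/2}\,\Phi(0),$$

where the last step is the definition of $\Phi(0)$ together with (3). Hence $s\le2(b+n\log4)$. $\square$

Together, Propositions 1 and 2 settle the case of finitely many coordinates.

**Proposition 3.** *Let $X$ be a subspace of $l_1^M$ of dimension $n\ge1$, and let $N\ge4n$ be an integer. There are weights $w_i\ge0$, at most $N$ of them nonzero, such that*

$$\Bigl|\sum_{i\le M}w_i|x_i|-\|x\|_1\Bigr|\le5\Bigl(\frac nN\Bigr)^{1/2}\|x\|_1\qquad(x\in X).$$

*Proof.* Ignore the coordinates that vanish on $X$, and identify $X$ with $\mathbb R^n$. The remaining coordinates are then of the form $\langle a_i,\cdot\rangle$, with nonzero vectors $a_i$ that span $\mathbb R^n$, and $h$ is the norm of $X$.

Let $\delta=(n/N)^{1/2}\le\frac12$, take $f$ from Proposition 1, and put $g=f-N\delta h$. By (7) and the inequality $(1+u)e^{-u}\ge e^{-u^2}$, valid for $|u|\le\frac12$,

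$$\Phi(\pm g)\ge\bigl((1\pm\delta)e^{\mp\delta}\bigr)^N\Phi(0)\ge e^{-N\delta^2}\Phi(0)=e^{-n}\Phi(0).$$

Proposition 2 gives $|g|\le2(1+\log4)nh\le5nh$. Dividing by $N\delta=n/\delta$, we get

$$\Bigl|\frac f{N\delta}-h\Bigr|\le5\delta h.$$

The coefficients of $f/(N\delta)$ are the required weights. $\square$

Now let $X$, $\varepsilon$ and $N$ be as in the Theorem, so that $5(n/N)^{1/2}\le\varepsilon/3$. Approximating a basis of $X$ by simple functions, we obtain a space $X'$ with $d(X,X')$ as close to $1$ as we wish. These simple functions are constant on the cells of one finite partition, so $X'$ is isometric to a subspace of some $l_1^M$. With the weights of Proposition 3, the map $x\mapsto(w_ix_i)_{i:\,w_i>0}$ carries $X'$ onto a subspace $Y$ of $l_1^N$, and

$$d(X,Y)\le d(X,X')\,\frac{1+\varepsilon/3}{1-\varepsilon/3}.$$

Since $\varepsilon<1$, the last fraction is strictly less than $1+\varepsilon$. Choosing $X'$ close enough to $X$ completes the proof. $\square$

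## 4. FURTHER COMMENTS

For complex scalars the Theorem holds with $450$ in place of $225$, by a standard averaging argument (used, for instance, in [6]). If $X\subset l_1^M$ has complex dimension $n$, the real parts of its elements form a real space of dimension at most $2n$. Apply Proposition 3 to this space, write the conclusion for $\operatorname{Re}(e^{i\theta}x)$, and integrate over $\theta$.

The argument also recovers the theorem of [2] on sums of seminorms. We know that paper only from its abstract, and make no comparison with its proof. Let $h_1,\dots,h_M$ be nonzero seminorms on $\mathbb R^n$ whose sum $h$ is a norm, and let $N\ge4n$. Then some nonnegative combination of at most $N$ of them differs from $h$ by at most $5(n/N)^{1/2}h$.

To see this, note that the special form of $h_i$ mattered only in defining $D_i$ and proving (4). For nonempty compact convex sets $A,Q$, let $S(A,Q)$ be $n$ times the mixed volume of $A,\dots,A,Q$. We use the following standard facts [10, §5.1]:

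- $S$ is continuous and increasing in each argument, and homogeneous of degree one in $Q$. It is positive if $A$ has interior and $Q$ is not a point.
- $\operatorname{vol}_n(A+Q)\ge\operatorname{vol}_nA+S(A,Q)$.
- If $A$ is an $n$-dimensional polytope with facets $A_j$ and outer unit normals $u_j$, then $S(A,Q)=\sum_j\langle q_j,u_j\rangle\operatorname{vol}_{n-1}A_j$, where $q_j$ maximizes $\langle\cdot,u_j\rangle$ on $Q$.

Put $D_i(f)=S(B(f),B(h_i))/\operatorname{vol}_nB(h)$, with the value $0$ if $B(f)$ is empty, in which case (4) is trivial. Otherwise take $A=B(f)$ and $Q=|t|B(h_i)$. For $t\ge0$, the second fact gives (4). For $t<0$ we need

$$\operatorname{vol}_n\{y:\ y+Q\subset A\}\ge\operatorname{vol}_nA-S(A,Q). \tag{10}$$

Suppose first that $A$ is an $n$-dimensional polytope. If $y\in A$ and $y+Q\not\subset A$, let $\tau\in[0,1)$ be the largest number with $y+\tau Q\subset A$. Then $y+\tau q_j\in A_j$ for some $j$, so $y$ lies in the prism $A_j-[0,q_j]$. The volumes of these prisms add up to $S(A,Q)$, which proves (10) for polytopes. The general case follows by taking polytopes that decrease to $A$. The rest of the proof is unchanged.

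Finally, although the selection is deterministic, it calls for volumes of $n$-dimensional convex sets. We make no claim that it can be carried out in polynomial time.
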